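\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,left=1in,right=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Hydrodynamic limit and critical concentration exponent for a mean-field grain coarsening system started near a hexagonal state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mean-field particle system for grain boundary coarsening in which grains have at most $M$ sides, areas obey the von Neumann--Mullins rule, and every topological change is triggered by the vanishing of a grain. Populations of hexagons are stationary, so the usual hydrodynamic limit of a nearly hexagonal system is trivial. We find the limit on the time scale on which such a system does coarsen, assuming that the hexagon areas have a bounded, compactly supported limiting density. Up to translation in time, exactly one nonconstant solution of the kinetic equations emanates from the hexagonal state. If the initial defects are present but form a vanishing fraction of the grains, the particle system approaches a random translate of this solution, uniformly for all time. For $n$ grains with independent areas and one pentagon--heptagon pair, the translation is $\alpha^{-1}\log(n/W)+o(1)$, where $W$ is the limit variable of a branching process. Up to any fixed time after half of the grains have vanished, the Kolmogorov--Smirnov distance to the translate satisfies a concentration inequality of the form $C\exp(-cn\varepsilon^p)$ for every $p>p_*=\max\{2,\alpha/(\alpha-\alpha_2)\}$, and for no $p<p_*$. Here $\alpha$ is the real root of an Euler--Lotka equation and $\alpha_2$ is the largest real part of its other roots. The exponent $p_*$ is arbitrarily large when the hexagons are nearly equal in area.
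\end{abstract}

\section{Introduction}

Polycrystalline films and dry soap froths coarsen because their cell walls move so as to shorten the network. In two dimensions with isotropic surface tension, von Neumann \cite{vN} and Mullins \cite{Mul} found that the area $A$ of a cell with $s$ sides satisfies, in suitable units,
\begin{equation}\label{vnm}
\frac{dA}{dt}=s-6.
\end{equation}
Cells with few sides therefore disappear, and each disappearance alters the number of sides of other cells.

Mean-field theories of this process \cite{Mar,Fra,Fly} describe the densities $f_s(x,t)$ of $s$-gons with area $x$ by equations of the form
\begin{equation}\label{pde}
\partial_tf_s+(s-6)\partial_xf_s=\sum_{l=2}^5(6-l)f_l(0,t)\,Q_l(f)_s ,
\end{equation}
where $Q_l$ is the average effect of the loss of one $l$-gon. Klobusicky, Menon and Pego \cite{KMP} introduced a stochastic particle system, the $M$-species model, whose formal limit is of this type. Concentration inequalities for the limit were proved for a one-species reduction by Klobusicky and Menon \cite{KM}, and for a two-species reduction by Klobusicky \cite{K}. The latter paper obtains a bound $C\varepsilon^{-2}\exp(-cn\varepsilon^5)$ on finite time intervals and names the $M$-species model as its eventual target.

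In the model of \cite{K}, one species drifts to the origin and the other is at rest. Each arrival converts one resting particle into a drifting one, and the removal rate solves a renewal equation. Our starting point is that this is nearly an exact description of a few pentagons in a sea of hexagons. The difference is that a vanishing pentagon takes a side from \emph{two} of its neighbors, which makes the renewal equation supercritical. A single defect can then destroy the whole hexagonal population, although (\ref{pde}) regards that population as stationary. Ordered initial states of this kind are common in experiments on froths \cite{GGS,TDB}. For Fradkov's version of (\ref{pde}), their instability is among the open questions of Henseler, Herrmann, Niethammer and Vel\'azquez \cite[Section 2.5]{HHNV}. No limit theorem on a fixed time interval can describe this transition, since its onset is delayed to infinity as $n\to\infty$.

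In this paper we describe the transition for the $M$-species grain model with removal-driven topological changes. Let the hexagon areas have a bounded density $\rho$ of compact support. We show that there is a unique nonconstant solution $\mu^*$ of (\ref{pde}), up to translation in time, which tends to the hexagonal state as $t\to-\infty$. The empirical measure $\mu^n$ of a nearly hexagonal system follows $\mu^*$ for all time, and in the limit the initial defects affect only a time shift $\sigma_n$. Our main result, Theorem \ref{main}, states that for such systems
\begin{equation}\label{introbound}
\PP\Big(\sigma_n<\infty,\ \sup_{0\le t\le\sigma_n+T}\|\mu^n(t)-\mu^*(t-\sigma_n)\|>\varepsilon\Big)\le Ce^{-cn\varepsilon^p}
\quad\hbox{for }p>p_*=\max\Big\{2,\frac{\alpha}{\alpha-\alpha_2}\Big\}.
\end{equation}
Here $\|\cdot\|$ is a sum of Kolmogorov--Smirnov norms, $\alpha$ is the growth rate of the renewal equation, and $\alpha_2$ is the growth rate of its fastest oscillating mode. In Theorem \ref{pair} we determine the limit law of $\sigma_n$ for a single pentagon--heptagon pair with independent areas, and we show that (\ref{introbound}) fails for every $p<p_*$. There is thus a transition at $\alpha_2=\alpha/2$. Beyond it, an oscillation excited by the first few removals produces an error larger than the usual $n^{-1/2}$.

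Several of the ideas have precedents in other settings. Random time shifts given by a branching process were established for epidemics by Barbour and Reinert \cite{BR} and for Markov population processes in \cite{BHKK}. Uniqueness of the limiting epidemic curve is due to Diekmann \cite{D}. The role of the line $\operatorname{Re}z=\alpha/2$ in the fluctuations of branching processes is treated in general by Iksanov, Kolesko and Meiners \cite{IKM}, and ratios of eigenvalues govern the exit of small diffusions from unstable equilibria \cite{Bak}. The method of \cite{BR} traces infections backward through a second branching process. In the grain model, particles mutate repeatedly at state-dependent rates and may be rescued from removal, so we argue differently. We prove a pathwise stability estimate for (\ref{pde}), in the spirit of the Lyapunov--Perron method, which holds on time intervals of unbounded length and tolerates noise of the size produced by the particles. Our results concern the mean-field model only. They do not settle the endpoint $p=p_*$ or the self-similarity of $\mu^*$ at late times.

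Section \ref{sec:model} defines the model and states the results. Section \ref{sec:det} proves the deterministic stability estimate, and Section \ref{sec:part} shows that it applies to the particle system with high probability. Section \ref{sec:branch} uses a branching process to find the time shift and the lower bound. The construction of $\mu^*$, which does not depend on the other arguments, is given in Section \ref{sec:exist}.

\section{Particle model and statement of results}\label{sec:model}

\subsection{The grain system and its kinetic limit}

Fix integers $M\ge7$ and $\beta\ge0$. Each of $n$ grains has an area $x\ge0$ and a label $s\in\{2,\dots,M\}$. A grain is \emph{living} if $x>0$, and its area then changes at rate $v_s=s-6$. An $l$-gon which reaches the origin is removed. For bookkeeping, it stays at the origin with label $l$ and takes no further part. Its removal triggers a list $(d_{l1},\dots,d_{lK_l})$ of changes of label. The list begins with
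\begin{equation}\label{rules}
l=2:\ (-2,-2),\qquad l=3:\ (-1,-1,-1),\qquad l=4:\ (-1,-1),\qquad l=5:\ (-1,-1,+1),
\end{equation}
and continues with $\beta$ copies of $(-1,-1,+1,+1)$, one for each accompanying neighbor switch. Note that $\sum_jd_{lj}=v_l$. We put $K=\max_lK_l$.

For $j=1,\dots,K_l$ in turn, a living grain is selected with probability proportional to a weight $w_{lj}(s)$, and its label mutates from $s$ to $s+d_{lj}$. The weights are arbitrary, subject to $w_{lj}(s)>0$ if $2\le s+d_{lj}\le M$ and $w_{lj}(s)=0$ otherwise. If no grain can be selected, the system is frozen from then on. These are the topological rules of \cite{KMP}. In our variant the selections are made successively, the weights may depend on $j$, and switches accompany removals instead of having a Poisson clock of their own.

A \emph{state} is a vector $\mu=(\mu_s)$ of nonnegative measures on $[0,\infty)$ with total mass one and $\mu_s(\{0\})=0$ for $s\ge6$. The empirical measure $\mu^n(t)$, which gives mass $1/n$ to each grain and includes the mutations made at time $t$, is a state. Let $\mu_s^\circ$ be the restriction of $\mu_s$ to $\R_+=(0,\infty)$. The losses, the total loss and the living mass are
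\[
L_l=\mu_l(\{0\}),\qquad \ell=\sum_{l=2}^5L_l,\qquad N=1-\ell .
\]
Euler's relation for trivalent networks reads
\begin{equation}\label{euler}
\sum_sv_s\,\mu_s^\circ(\R_+)=0,
\end{equation}
and it is preserved by each removal together with its mutations. As in \cite{K}, we measure distances with
\[
\|\nu\|=\sum_s\sup_{x\ge0}|\nu_s([0,x])| .
\]

Let $S_t$ push the $s$th component forward under $x\mapsto(x+v_st)_+$. Then $(S_t\nu)_s([0,x])=\nu_s([0,x-v_st])$, so $\|S_t\nu\|\le\|\nu\|$. With $e_s$ the coordinate vectors, the mean effect of a mutation and of a whole list are
\[
Q_{lj}(\mu)=\frac1{Z_{lj}(\mu)}\sum_sw_{lj}(s)\,\mu^\circ_s\,(e_{s+d_{lj}}-e_s),\qquad Q_l=\sum_jQ_{lj},
\]
where $Z_{lj}(\mu)=\sum_sw_{lj}(s)\mu_s^\circ(\R_+)$. Under (\ref{euler}), the labels $s\le6$ carry at least $1/5$ of the living mass and the labels $s\ge6$ carry at least $1/(M-5)$ of it. Hence
\begin{equation}\label{Z}
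Z_{lj}\ge cN .
\end{equation}
In particular, freezing can occur only when a bounded number of grains is left. The total variation of $Q_l(\mu)$ is at most $2K$, and $Q_{lj}$ is Lipschitz for $\|\cdot\|$ on any set of states where $Z_{lj}$ is bounded below.

By a \emph{solution} of the kinetic equations we mean a $\|\cdot\|$-continuous path of states which has $N>0$ and nondecreasing $L_l$, satisfies (\ref{euler}), and satisfies the integral form of (\ref{pde}),
\begin{equation}\label{kin}
\mu(t)=S_{t-u}\mu(u)+\sum_l\int_u^tS_{t-r}Q_l(\mu(r))\,dL_l(r),\qquad u\le t.
\end{equation}

Throughout, $\rho$ is a bounded Borel probability density which vanishes outside $[0,b]$. The hexagonal state $h=\rho(x)dx\,e_6$ is a stationary solution, and we also write $h$ for its density. Among hexagons, a vanishing pentagon creates $m=2+2\beta$ new pentagons. This leads to the Euler--Lotka equation
\begin{equation}\label{lotka}
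m\hat\rho(z)=1,\qquad \hat\rho(z)=\int_0^be^{-zx}\rho(x)\,dx .
\end{equation}
It has one real root $\alpha>0$. Since $\rho$ is a density, $|m\hat\rho(z)|<1$ when $\operatorname{Re}z\ge\alpha$ and $z\ne\alpha$. By the Riemann--Lebesgue lemma, each right half-plane contains finitely many roots. So the largest real part $\alpha_2$ of a root other than $\alpha$ satisfies $\alpha_2<\alpha$ (we take $\alpha_2=-\infty$ if there is no such root). Set
\[
\theta_*=\min\Big\{\frac12,\ 1-\frac{\alpha_2}\alpha\Big\},\qquad p_*=\frac1{\theta_*}.
\]

Positive constants $c,C$ may change from line to line. They may depend on the model, on $\rho$ and $b$, and on the parameters $T,\theta,p$ below, but not on $n$, $\delta$, $\varepsilon$ or the initial configuration. We write $u\asymp u'$ when $cu\le u'\le Cu$.

\begin{theorem}\label{exist}
(a) Every state with $N>0$ which satisfies (\ref{euler}) and has bounded densities on $\R_+$ is the initial value of a solution on $[0,\infty)$. Every solution on $[0,\infty)$ which initially contains living non-hexagons has $N(t)\to0$.

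(b) There is a solution $\mu^*$ on $\R$, with densities $f^*$ on $\R_+$, such that for every $T$ and all $r\le t\le T$,
\begin{gather}
\|\mu^*(t)-h\|+\sup_{s,x}|f_s^*(x,t)-h_s(x)|\le Ce^{\alpha t},\qquad \|\mu^*(t)-\mu^*(r)\|\le Ce^{\alpha t}(t-r),\label{star1}\\
|\ell^*(t)-e^{\alpha t}|\le Ce^{3\alpha t/2}.\label{star2}
\end{gather}
Its total loss $\ell^*$ increases from $0$ to $1$, with derivative bounded below by a positive constant on each compact interval.
\end{theorem}

The proof is deferred to Section \ref{sec:exist}. Note that $\ell^*(t)\asymp e^{\alpha t}$ for $t\le T$. The \emph{half-life} of a path is $\tau=\inf\{t:\ell(t)\ge1/2\}$. We denote the half-lives of $\mu^*$ and $\mu^n$ by $\tau^*$ and $\tau_n$, and define the time shift
\[
\sigma_n=\tau_n-\tau^* .
\]

\subsection{Approximate solutions of the kinetic equations}

Fix $T\ge\tau^*$ and put $\eta=N^*(T+1)/2$. Paths defined for $t\ge0$ are extended to negative times by their initial value.

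\begin{defn}\label{path}
A \emph{$\delta$-path} is a measurable path of states $(\mu(t))_{t\in\R}$ with the following properties. The $L_l$ are nondecreasing and right-continuous, $\ell(-\infty)=0$, and the jumps of $\ell$ are at most $\delta$. Whenever $\ell(t)\le1-\eta$, relation (\ref{euler}) holds and
\begin{equation}\label{approx}
\mu(t)=h+\sum_l\int_{(-\infty,t]}S_{t-r}Q_l(\mu(r))\,dL_l(r)+\xi(t),
\end{equation}
where
\begin{equation}\label{xi}
\|\xi(t)\|\le\sqrt\delta,\qquad \sum_l|\xi_l(t,\{0\})|\le\delta+\sqrt{\delta\ell(t)} .
\end{equation}
A state $\mu$ is \emph{$\delta$-ordered} if $\ell=0$, the non-hexagons have mass at most $\delta$, and $\|\mu-h\|\le\sqrt\delta$.
\end{defn}

The second bound in (\ref{xi}) says that the error in the losses is small while few removals have taken place. Time translates of $\delta$-paths are $\delta$-paths. A solution on $[0,\infty)$ with $\delta$-ordered initial value is a $\delta$-path, with $\xi(t)=S_{t\vee0}(\mu(0)-h)$. A solution on $\R$ which tends to $h$ as $t\to-\infty$, such as $\mu^*$, satisfies (\ref{approx}) with $\xi=0$, as one sees by letting $u\to-\infty$ in (\ref{kin}).

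\subsection{Main results: stability, concentration and the time shift}

The first result says that an approximate solution which leaves $h$ can do so in only one way.

\begin{theorem}\label{stab}
Let $0<\theta<\theta_*$. There are positive constants $B,C,\delta_0$ such that for $\delta\le\delta_0$, every $\delta$-path with $\ell(\infty)>B\delta$ has a finite half-life $\tau$, and with $\sigma=\tau-\tau^*$ and for all $t\le T$,
\begin{align}
\|\mu(\sigma+t)-\mu^*(t)\|&\le C\delta^\theta,\label{stab1}\\
|\ell(\sigma+t)-\ell^*(t)|&\le C\big(\delta+\delta^\theta e^{(1-\theta)\alpha t}\big).\label{stab2}
\end{align}
\end{theorem}

\begin{cor}\label{unique}
Every solution on $\R$ which tends to $h$ as $t\to-\infty$ is either constant or a time translate of $\mu^*$. For $\delta\le\delta_0$, every solution on $[0,\infty)$ whose initial value is $\delta$-ordered and not purely hexagonal satisfies (\ref{stab1}).
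\end{cor}

\begin{proof}
In the first case, $\ell\equiv0$ gives $\mu\equiv h$. Otherwise Theorem \ref{stab} applies for every $T$ and all small $\delta$, with the same $\sigma$. In the second case $\ell(\infty)=1$ by Theorem \ref{exist}(a).
\end{proof}

Call an initial configuration of grains \emph{admissible} if it satisfies (\ref{euler}), contains at least one non-hexagon, and has areas in $(0,b]$ which are linearly independent over $\mathbb Q$. The last condition holds almost surely for independent samples from $\rho$. It excludes simultaneous removals, because each removal time is a rational combination of the initial areas of the grain being removed (with nonzero coefficient) and of those removed earlier.

\begin{theorem}\label{noise}
For every admissible initial configuration, the following hold.

(a) $\PP(\tau_n=\infty)\le C/n$.

(b) If $1/n\le\delta\le1$ and $\mu^n(0)$ is $\delta$-ordered, then $\mu^n$ is a $C\delta$-path with probability at least $1-Cn^4e^{-n\delta/2}$.
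\end{theorem}

Together, Theorems \ref{stab} and \ref{noise} give the concentration inequality.

\begin{theorem}\label{main}
Let $p>p_*$ and $T\ge\tau^*$. There are positive constants $c,C,\varepsilon_0$ such that for all $n$, all $\varepsilon\le\varepsilon_0$, and every admissible initial configuration with $\mu^n(0)$ $\varepsilon^p$-ordered,
\begin{equation}\label{conc}
\PP\Big(\tau_n<\infty,\ \sup_{0\le t\le\sigma_n+T}\|\mu^n(t)-\mu^*(t-\sigma_n)\|>\varepsilon\Big)\le C\exp(-cn\varepsilon^p).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $n\varepsilon^p\ge1$. Choose $p'\in(p_*,p)$ and set $\theta=1/p'$ and $\delta=c_0\varepsilon^{p'}$. Take $c_0$ so small that Theorem \ref{stab}, applied to the $C\delta$-paths of Theorem \ref{noise}(b), gives an error of at most $\varepsilon$. For small $\varepsilon$ we have $\delta\ge\varepsilon^p\ge1/n$, so the probability in (\ref{conc}) is at most $Cn^4\exp(-cn\varepsilon^{p'})$. Since $n\varepsilon^{p'}\ge\max\{n\varepsilon^p,n^{1-p'/p}\}$, half of the exponent absorbs the factor $n^4$.
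\end{proof}

\begin{cor}\label{lln}
For any admissible initial configurations with $\|\mu^n(0)-h\|\to0$,
\[
\sup_{t\ge0}\|\mu^n(t)-\mu^*(t-\sigma_n)\|\to0\quad\hbox{in probability.}
\]
\end{cor}

\begin{proof}
Theorems \ref{noise}(a) and \ref{main} cover $t\le\sigma_n+T$. Removed mass does not move, so both paths satisfy $\|\mu(t)-\mu(u)\|\le2N(u)$ for $t\ge u$. Finally, $N^*(T)\to0$ as $T\to\infty$.
\end{proof}

Our last theorem concerns the simplest defect. Consider the Bellman--Harris process which starts from one newborn individual, and in which each individual is replaced by $m$ children after an independent lifetime with density $\rho$. Let $Y(t)$ be the number of deaths up to time $t$. By Nerman's theorem \cite[Theorem 5.4]{Ner} (see also \cite[Section 2.1]{BR}),
\begin{equation}\label{W}
e^{-\alpha t}Y(t)\to W\in(0,\infty)\quad\hbox{almost surely.}
\end{equation}

\begin{theorem}\label{pair}
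Start with one pentagon, one heptagon and $n-2$ hexagons, whose areas are independent with density $\rho$.

(a) The particle systems can be coupled with the branching process so that, in probability,
\[
\sigma_n-\frac1\alpha\log\frac nW\to0\qquad\hbox{and}\qquad \sup_{t\ge0}\Big\|\mu^n(t)-\mu^*\Big(t-\frac1\alpha\log\frac nW\Big)\Big\|\to0 .
\]

(b) There is $c>0$ such that
\begin{equation}\label{lower}
\liminf_{n\to\infty}\PP\Big(\tau_n<\infty,\ \inf_{\sigma\in\R}\ \sup_{0\le t\le\tau_n}\|\mu^n(t)-\mu^*(t-\sigma)\|>cn^{-1/p_*}\Big)>0 .
\end{equation}
Consequently the conclusion of Theorem \ref{main} is false for every $p<p_*$, even if $\sigma_n$ is replaced in $\mu^*(t-\sigma_n)$ by the best possible shift.
\end{theorem}

\begin{remark}
Splitting at the first death, at time $\zeta$, gives $W=e^{-\alpha\zeta}(W_1+\dots+W_m)$ with independent copies $W_i$ of $W$. Hence $W$ is not constant, and no deterministic shift can replace $\sigma_n$ in Theorem \ref{pair}(a). The quantities $\alpha$, $p_*$ and the law of $W$ depend only on $\rho$ and $\beta$, and not on $M$ or the weights.
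\end{remark}

\begin{remark}
Both regimes occur. Let $\beta=0$ and let $\rho$ be uniform on $[0,1]$. A root with $\operatorname{Re}z\ge0$ satisfies $|z-2|=2|e^{-z}|\le2$. Thus $|\operatorname{Im}z|<\pi$, and then $\operatorname{Im}\hat\rho(z)=0$ forces $z$ to be real. So $p_*=2$.

Now let $\rho$ be uniform on $[1-\varsigma,1+\varsigma]$, so that $\hat\rho(z)=e^{-z}\sinh(\varsigma z)/(\varsigma z)$. For fixed $k$ and $z_k=\log m+2\pi ik$, the implicit function theorem gives a root $z_k+\varsigma^2z_k^2/6+O(\varsigma^4)$. Comparing $k=0$ and $k=1$ yields
\[
p_*\ge(1+o(1))\frac{3\log m}{2\pi^2\varsigma^2}\qquad\hbox{as }\varsigma\to0 .
\]
So no single exponent in (\ref{conc}) serves for all $\rho$.
\end{remark}

\section{Comparison of approximate solutions and the solution $\mu^*$}\label{sec:det}

This section proves Theorem \ref{stab}. In Section \ref{sec:growth} we show that the loss of a $\delta$-path grows like $e^{\alpha t}$. In Section \ref{sec:conv} we derive a renewal inequality for its difference from $\ell^*$, and show how to invert that inequality when the growing mode is absent. In Section \ref{sec:proofstab} the growing mode is removed by the choice of time shift.

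\subsection{Growth estimates}\label{sec:growth}

At the hexagonal state, $Q_k(h)=\rho\sum_j(e_{6+d_{kj}}-e_6)$. If $u$ has bounded variation and $u(-\infty)=0$, then integration by parts gives, for $l\le5$,
\begin{equation}\label{kernel}
\int_{(-\infty,t]}(S_{t-r}Q_k(h))_l(\{0\})\,du(r)=a_{lk}*u(t),\qquad a_{lk}(y)=|v_l|\,\rho(|v_l|y)\,\#\{j:6+d_{kj}=l\}.
\end{equation}
By (\ref{rules}), the only kernels which can be nonzero are $a_{42}$ and the $a_{5k}$, and $a_{55}=m\rho$. It follows that if $\psi$ is nondecreasing and $|u_l-\sum_ka_{lk}*u_k|\le\psi$ on a left half-line for $l=2,\dots,5$, then $u=\sum_lu_l$ satisfies
\begin{equation}\label{triang}
|u_2|+|u_3|+|u_4|+|u-m\rho*u|\le C\psi
\end{equation}
on the same half-line.

The amplitude of the mode $e^{zt}$ is measured by the reproductive value of renewal theory. For a root $z$ of (\ref{lotka}) and a locally bounded function $u$, put
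\[
\kappa_z(y)=m\int_y^\infty e^{-z(x-y)}\rho(x)\,dx\quad(y\ge0),\qquad V_z[u]=\kappa_z*u .
\]
The function $\kappa_z$ is Lipschitz and supported in $[0,b]$, with $\kappa_z(0)=1$ and $\kappa_z'=z\kappa_z-m\rho$. Therefore $V_z[u]$ is locally Lipschitz, and
\begin{equation}\label{V}
V_z[u]'=zV_z[u]+(u-m\rho*u)\quad\hbox{a.e.},\qquad (z'-z)\hat\kappa_z(z')=1-m\hat\rho(z')\quad(z'\in\mathbb C).
\end{equation}

\begin{lemma}\label{growth}
There are constants $B,\ell_0>0$ with the following property. Let $\delta$ be small, and consider a $\delta$-path with $\ell(\infty)>B\delta$. Put $V=V_\alpha[\ell]$, $t_0=\inf\{t:\ell(t)\ge B\delta\}$ and $t_2=\inf\{t:\ell(t)>\ell_0\}$. Then $t_0<t_2<\infty$, and for $t,t'\in[t_0,t_2)$,
\begin{equation}\label{growtheq}
\ell(t)\asymp V(t)\asymp e^{\alpha(t-t')}V(t').
\end{equation}
\end{lemma}

\begin{proof}
While $\ell\le1/2$, equation (\ref{approx}) gives $\|\mu(t)-h\|\le C\ell(t)+\sqrt\delta$. Evaluate (\ref{approx}) at the origin and replace $Q_k(\mu(r))$ by $Q_k(h)$. The cost is at most $C\ell(\ell+\sqrt\delta)$. By (\ref{xi}), (\ref{kernel}) and (\ref{triang}),
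\begin{equation}\label{rough}
|\ell-m\rho*\ell|\le C\big(\delta+\sqrt{\delta\ell}+\ell^2\big).
\end{equation}
For $B$ large and $\ell_0$ small, the right side is at most $\ell/2$ when $B\delta\le\ell\le\ell_0$. Thus $\ell\le2m\rho*\ell$ on $[t_0,t_2)$. This interval is nonempty because $\ell(t_0)\le(B+1)\delta$.

The kernel $\kappa_\alpha$ is nonnegative, and it is at least $1/2$ on some interval $[0,y_0]$. Since $\ell$ is nondecreasing, we have $V\le C\ell$ and
\[
\rho*\ell(t)\le\|\rho\|_\infty\frac b{y_0}\int_0^{y_0}\ell(t-y)\,dy\le CV(t).
\]
So $V\asymp\ell$ on $[t_0,t_2)$, with constants which are unaffected by increasing $B$ or decreasing $\ell_0$. After such an adjustment, (\ref{V}) and (\ref{rough}) give
\[
|V'/V-\alpha|\le C\big(\sqrt{\delta/V}+V\big)\le\alpha/2\qquad\hbox{a.e. on }[t_0,t_2).
\]
Hence $V$ grows exponentially, $t_2<\infty$, and $dt\le2\,dV/(\alpha V)$. The variation of $\log V(t)-\alpha t$ on $[t_0,t_2)$ is then at most $C\int_{c\delta}^{C}(\sqrt{\delta/V}+V)\,dV/V\le C$. This proves (\ref{growtheq}).
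\end{proof}

\subsection{Convergence estimates}\label{sec:conv}

We will use Gronwall's inequality in the following form. Suppose that $u\ge0$ is bounded, that $q$ is nondecreasing and right-continuous with $q(-\infty)=0$ and jumps at most $1/(2C)$, and that $u(t)\le A(t)+C\int_{(-\infty,t]}u\,dq$ with $A$ nondecreasing. Then $u(t)\le A(t)e^{2Cq(t)}$.

For a $\delta$-path, write
\[
D_l=L_l-L_l^*,\qquad D=\ell-\ell^*,\qquad \bar D(t)=\sup_{r\le t}\sum_l|D_l(r)|,\qquad q(t)=\ell(t)+e^{\alpha t}.
\]

\begin{lemma}\label{compare}
If $\delta$ is small, $t\le T+1$ and $\ell(t)\le1-\eta$, then
\begin{gather}
\|\mu(t)-\mu^*(t)\|\le C\big(\bar D(t)+\sqrt\delta\big),\label{comp1}\\
\big(|D_2|+|D_3|+|D_4|+|D-m\rho*D|\big)(t)\le C\Big(\int_{(-\infty,t]}\bar D\,dq+\delta+\sqrt{\delta\ell(t)}\Big).\label{comp2}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting the equations (\ref{approx}) for $\mu$ and $\mu^*$ gives $\mu(t)-\mu^*(t)=I_0+I_1+I_2+\xi(t)$. Here, with all integrals over $(-\infty,t]$,
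\begin{align*}
I_0&=\sum_k\int S_{t-r}Q_k(h)\,dD_k(r),\\
I_1&=\sum_k\int S_{t-r}\big[Q_k(\mu^*(r))-Q_k(h)\big]\,dD_k(r),\\
I_2&=\sum_k\int S_{t-r}\big[Q_k(\mu(r))-Q_k(\mu^*(r))\big]\,dL_k(r).
\end{align*}
In this splitting the irregular measures $dD_k$ are integrated only against regular functions, so we can integrate by parts.

Evaluate the $s$th component on $[0,x]$. The integrand of $I_0$ is a continuous, bounded and monotone function of $r$, so $\|I_0\|\le C\bar D(t)$. The integrand of $I_1$ is
\[
g(r)=\big[Q_k(\mu^*(r))-Q_k(h)\big]_s\big([0,x-v_s(t-r)]\big).
\]
By (\ref{Z}) and (\ref{star1}), the measure in brackets has norm and density at most $Ce^{\alpha r}$, and it is locally Lipschitz in $r$ with constant $Ce^{\alpha r}$. Thus $|g|+|g'|\le Ce^{\alpha r}$, and
\begin{equation}\label{I1}
\Big|\int g\,dD_k\Big|\le|g(t)|\,\bar D(t)+C\int_{-\infty}^t\bar D(r)e^{\alpha r}\,dr .
\end{equation}
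In particular $\|I_1\|\le C\bar D(t)$. By the Lipschitz property of $Q_k$, we have $\|I_2\|\le C\int\|\mu-\mu^*\|\,d\ell$. Gronwall's inequality and (\ref{xi}) now give (\ref{comp1}).

Next take $s=l\le5$ and $x=0$. The left side becomes $D_l(t)$, and $I_0$ becomes $\sum_ka_{lk}*D_k(t)$ by (\ref{kernel}). In (\ref{I1}) we now have $g(t)=0$, since $Q_k$ puts no mass at the origin. By (\ref{comp1}), $\|I_2\|\le C\int\bar D\,d\ell+C\sqrt\delta\,\ell(t)$. With (\ref{xi}), this bounds $|D_l-\sum_ka_{lk}*D_k|$ by the right side of (\ref{comp2}), which is nondecreasing in $t$. We conclude with (\ref{triang}).
\end{proof}

Applying Gronwall's inequality directly to (\ref{comp2}) would amplify errors by at least $e^{\alpha(t-t_0)}$, which reaches order $1/\delta$. The next lemma avoids this loss.

\begin{lemma}\label{dich}
Let $\max\{\alpha_2,0\}<\gamma<\alpha$. Let $u$ be a bounded Borel function on $(-\infty,t_1]$ which vanishes near $-\infty$ and satisfies $V_\alpha[u](t_1)=0$. Then
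\[
\sup_{t\le t_1}e^{-\gamma t}|u(t)|\le C_\gamma\sup_{t\le t_1}e^{-\gamma t}|(u-m\rho*u)(t)|,
\]
where $C_\gamma$ does not depend on $u$ or $t_1$.
\end{lemma}

\begin{proof}
Let $R$ be the supremum on the right. Integrating (\ref{V}) backward from $t_1$ gives $|V_\alpha[u](t)|\le Re^{\gamma t}/(\alpha-\gamma)$. Hence
\begin{equation}\label{volterra}
u+\kappa_\alpha'*u=(u-m\rho*u)+\alpha V_\alpha[u]
\end{equation}
is bounded by $CRe^{\gamma t}$. The symbol of the Volterra operator on the left is $1+\widehat{\kappa_\alpha'}(z)=z\hat\kappa_\alpha(z)$. By (\ref{V}) and $\hat\kappa_\alpha(\alpha)>0$, its zeros are $0$ and the roots of (\ref{lotka}) other than $\alpha$. None of them lies in $\operatorname{Re}z\ge\gamma$.

The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that a kernel $k\in L^1(\R_+)$ with $1+\hat k\ne0$ on $\operatorname{Re}z\ge0$ has a resolvent in $L^1(\R_+)$. Multiply (\ref{volterra}) by $e^{-\gamma t}$ and apply this with $k(y)=e^{-\gamma y}\kappa_\alpha'(y)$.
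\end{proof}

\subsection{Proof of Theorem \ref{stab}}\label{sec:proofstab}

Put $\gamma=(1-\theta)\alpha$, so that $\max\{\alpha_2,\alpha/2\}<\gamma<\alpha$. Let $t_1$ be a large negative number, to be fixed below. Until then, the constants $c,C$ do not depend on $t_1$, while $\delta$ is taken small in terms of $t_1$.

\emph{Step 1: choice of the shift.} In the notation of Lemma \ref{growth}, the continuous function $V$ satisfies $V(t_0)\le C\delta$ and $V(t_2)\ge c(\ell_0-\delta)$. Also $V_\alpha[\ell^*](t_1)\asymp e^{\alpha t_1}$. So $V$ takes the value $V_\alpha[\ell^*](t_1)$ at some point of $(t_0,t_2)$. Translate the path so that this point is $t_1$. Then
\[
V_\alpha[D](t_1)=0,\qquad \ell(t)\asymp e^{\alpha t}\quad\hbox{on }[t_0,t_1].
\]
Since $\ell(t_0)\asymp\delta$, it follows that $e^{\alpha t_0}\asymp\delta$. Therefore $\bar D(t_0)\le C\delta$ and $t_0+b<t_1$.

\emph{Step 2: the interval $[t_0,t_1]$.} Here $\delta\le Ce^{\alpha t}$. As $\theta<1/2$, this gives
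\[
\delta+\sqrt{\delta\ell(t)}\le C\delta^\theta e^{\gamma t}.
\]
Let $X=\sup_{t_0\le t\le t_1}e^{-\gamma t}\bar D(t)$, which is finite, and let $R=\delta^\theta+e^{\alpha t_1}X$. Since $q(t_1)\le Ce^{\alpha t_1}$, the right side of (\ref{comp2}) is at most $CRe^{\gamma t}$ on $[t_0,t_1]$.

Set $u=D\,\mathbf 1_{[t_0,t_1]}$. This truncation changes $m\rho*D$ by at most $C\delta$, and it does not change $V_\alpha[D](t_1)$. Hence $|u-m\rho*u|\le CRe^{\gamma t}$ for $t\le t_1$, and Lemma \ref{dich} gives $|D|\le CRe^{\gamma t}$ on $[t_0,t_1]$. By (\ref{comp2}), the same bound holds for $D_2,D_3,D_4$, and so for $D_5$. We obtain
\[
X\le C\big(\delta^\theta+e^{\alpha t_1}X\big).
\]
Now fix $t_1$ so that $Ce^{\alpha t_1}\le1/2$. Then $X\le C\delta^\theta$.

\emph{Step 3: the interval $[t_1,T+1]$.} We have $|\rho*D(t)|\le C\int_{t-b}^t\bar D(r)\,dr$. As long as $\ell(t)\le1-\eta$, inequality (\ref{comp2}) and Step 2 therefore give
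\[
\bar D(t)\le C\delta^\theta+C\int_{(t_1,t]}\bar D(r)\,\big(dq(r)+dr\big).
\]
By Gronwall's inequality, $\bar D(t)\le C\delta^\theta$. In particular $\ell(t)\le1-2\eta+C\delta^\theta$ at these times. The jumps of $\ell$ are at most $\delta$, so for small $\delta$ it cannot exceed $1-\eta$ by time $T+1$. Combining the three steps,
\[
\bar D(t)\le C\big(\delta+\delta^\theta e^{\gamma t}\big)\qquad\hbox{for all }t\le T+1 .
\]
With (\ref{comp1}), this proves (\ref{stab1}) and (\ref{stab2}) up to time $T+1$ for the shift of Step 1.

Finally, the derivative of $\ell^*$ is bounded below near $\tau^*$. So the half-life of the translated path is within $C\delta^\theta$ of $\tau^*$. By (\ref{star1}), a further translation of this size changes $\mu^*(t)$ by at most $C\delta^\theta e^{\alpha t}$, which preserves both estimates for $t\le T$. \qed

\section{Comparison of the particle system and the kinetic equations}\label{sec:part}

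In this section we prove Theorem \ref{noise}. Both parts are trivial for bounded $n$, so we assume that $n$ is large.

\subsection{Survival of the defects}

Let $U_k$ be the number of living grains with fewer than six sides after $k$ removals and their mutations. Then $U_0\ge1$, and we set $U_k=0$ once no such grain is left. The half-life is finite unless $U_k=0$ for some $k<n/2$.

Suppose that $k<n/2$ and $U_k\ge1$. By (\ref{euler}), there are at most $5U_k$ living non-hexagons. So, except with conditional probability $CU_k/n$, every selection triggered by the next removal falls on a hexagon. Each list has at least two negative entries, so in that case $U_{k+1}\ge U_k+1$. In every case $U_{k+1}\ge U_k-K-1$. For a small constant $c_1$, it follows that the conditional mean of $2^{-U_{k+1}}$ is at most $\frac34 2^{-U_k}$ when $U_k\le c_1n$, and at most $C2^{-c_1n}$ otherwise. Hence
\[
u_k:=\E\big[2^{-U_k};\,U_k\ge1\big]\le(3/4)^k+C2^{-c_1n}.
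\]
The event $U_{k+1}=0<U_k$ requires $U_k\le K+1$ and a selection which misses the hexagons. Its probability is at most $Cu_k/n$. Summing over $k<n/2$ proves Theorem \ref{noise}(a).

\subsection{Concentration bounds for the mutations}

Number the individual mutations $i=1,2,\dots$, keeping only those triggered by the first $\lfloor(1-\eta)n\rfloor$ removals. There are at most $Kn$ of them. Suppose that mutation $i$ is entry $j_i$ of the list $l_i$, occurs at time $r_i$, and selects a grain of area $x_i$. Let $\nu_i$ be the empirical measure just before this selection. The mutation adds $(\chi_i^+-\chi_i^-)/n$ to $\nu_i$, where $\chi_i^+$ and $\chi_i^-$ are unit masses at $x_i$ carrying the new and the old label. Then, for $t\ge0$ with $\ell^n(t)\le1-\eta$,
\begin{equation}\label{exact}
\mu^n(t)=S_t\mu^n(0)+\frac1n\sum_{r_i\le t}S_{t-r_i}(\chi_i^+-\chi_i^-).
\end{equation}
Let $\mathcal G_i$ be generated by the first $i$ selections. The motion between selections is deterministic, so $r_i,l_i,j_i$ and $\nu_i$ are $\mathcal G_{i-1}$-measurable, and
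\begin{equation}\label{mean}
\E[\chi_i^+-\chi_i^-\mid\mathcal G_{i-1}]=Q_{l_ij_i}(\nu_i),\qquad \|\nu_i-\mu^n(r_i)\|\le C/n .
\end{equation}
By (\ref{Z}), all the denominators involved are at least $c\eta$.

For each sign and each label $s$, define
\[
H_k(y)=\frac1n\sum_{i\le k}\mathbf 1\{\chi_i^\pm\hbox{ has label }s\hbox{ and }x_i-v_sr_i\le y\}.
\]
Let $\bar H_k(y)$ be the same sum with each indicator replaced by its conditional mean given $\mathcal G_{i-1}$. Mutations which do not occur contribute zero. Both functions are nondecreasing in $y$.

\begin{lemma}\label{mart}
Under the hypotheses of Theorem \ref{noise}(b), with probability at least $1-Cn^4e^{-n\delta/2}$,
\[
\sup_{y\in\R}|H_k(y)-\bar H_k(y)|\le C\sqrt{\delta k/n}
\]
for both signs, all labels, and all $k\le Kn$.
\end{lemma}

\begin{proof}
By (\ref{euler}), the total area is conserved, so no area exceeds $nb$. Consecutive removals are then at most $nb$ apart, and $r_i\le n^2b$. Thus $H_k$ and $\bar H_k$ are constant on each side of an interval $[-Cn^2,Cn^2]$. Cover this interval by a grid of mesh $1/n$. By Azuma's inequality, for each $k$ and $y$ the bound
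\begin{equation}\label{grid}
|H_k(y)-\bar H_k(y)|\le\sqrt{\delta k/n}
\end{equation}
fails with probability at most $2e^{-n\delta/2}$. So, with the stated probability, (\ref{grid}) holds at every grid point for all $k$, labels and signs. We work on this event.

To pass between grid points, let $\omega_i$ be the largest mass which $\nu_i$ gives to the living grains with areas in an interval $I$ of length $1/n$. Since the denominators are bounded below, the increase of $\bar H_k$ across one cell of the grid is at most $\frac Cn\sum_{i\le k}\omega_i$.

A grain with label $s$ and area in $I$ just before mutation $i$ has either kept its label from the start, or acquired it at a mutation $i'<i$ with $x_{i'}-v_sr_{i'}\in I-v_sr_i$. Grains of the first kind have mass at most $\|\rho\|_\infty/n+2\sqrt\delta$. The interval $I-v_sr_i$ is covered by three cells, so (\ref{grid}) controls grains of the second kind. This gives
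\[
\omega_i\le C\sqrt\delta+\frac Cn\sum_{i'<i}\omega_{i'} .
\]
By the discrete Gronwall inequality, $\omega_i\le C\sqrt\delta$. Hence $\bar H_k$ increases by at most $C\sqrt\delta\,k/n\le C\sqrt{\delta k/n}$ across each cell. The lemma follows from (\ref{grid}) and monotonicity in $y$.
\end{proof}

\subsection{Proof of Theorem \ref{noise}(b)}

The jumps of $\ell^n$ equal $1/n\le\delta$. By (\ref{exact}), (\ref{mean}) and the Lipschitz property of $Q_{lj}$, the remainder in (\ref{approx}) is
\[
\xi(t)=S_{t\vee0}(\mu^n(0)-h)+\frac1n\sum_{r_i\le t}S_{t-r_i}\big(\chi_i^+-\chi_i^--\E[\chi_i^+-\chi_i^-\mid\mathcal G_{i-1}]\big)+O(1/n).
\]
The first term has norm at most $\sqrt\delta$. Its mass at the origin comes from initial non-hexagons, and so is at most $\delta$. The $s$th component of the second term, evaluated on $[0,x]$, is the difference over the two signs of $(H_k-\bar H_k)(x-v_st)$. Here $k\le Kn\ell^n(t)$ is the number of mutations up to time $t$. On the event of Lemma \ref{mart}, this term therefore has norm at most $C\sqrt{\delta\ell^n(t)}$. So (\ref{xi}) holds with $\delta$ replaced by $C\delta$. \qed

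\section{Comparison of the particle system and a branching process}\label{sec:branch}

Throughout this section the initial configuration is that of Theorem \ref{pair}. It is almost surely admissible. Terms written as $o(\cdot)$ are understood in probability.

\subsection{The early stage}

Put $t_n=(\log n)/(4\alpha)$ and $\delta_n=C(\log n)^2/n$, where $C$ is the constant of Theorem \ref{noise}(b).

\begin{lemma}\label{couple}
The particle systems can be coupled with $Y$ so that, with probability tending to one, $\tau_n<\infty$, the path $\mu^n$ is a $\delta_n$-path, and $n\ell^n(t)=Y(t)$ for all $t\le t_n$.
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\mu^n(0)$ is $(\log n)^2/n$-ordered with probability tending to one. So the first two claims follow from Theorem \ref{noise}.

Selections depend only on labels, so we may reveal the area of an initial hexagon when it is first selected. As long as every selection falls on a hexagon not selected before, each vanishing pentagon is replaced by $m$ pentagons whose areas are new independent samples from $\rho$. These areas are the lifetimes of the new pentagons, and we take them to be the lifetimes in the branching process. The $i$th selection misses the untouched hexagons with probability at most $Ci/n$. So the first $\lfloor n^{1/3}\rfloor$ removal times agree with those of $Y$, except with probability $Cn^{-1/3}$. By (\ref{W}), $Y(t_n)\sim Wn^{1/4}$, which proves the last claim.
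\end{proof}

The next lemma is a form of the convergence of Nerman's complex martingales (see \cite{IKM}). We include the short proof.

\begin{lemma}\label{Wz}
If $z$ is a root of (\ref{lotka}) with $\operatorname{Re}z>\alpha/2$, then $e^{-zt}V_z[Y](t)$ converges almost surely to a limit $W_z$ with $\E W_z=1/(mz)$. In particular $\PP(W_z\ne0)>0$.
\end{lemma}

\begin{proof}
Let $G$ be the distribution function of $\rho$. Number the individuals in order of birth, starting from $0$, and let $b_i$ and $\zeta_i$ be their birth times and lifetimes. Then
\[
(Y-m\rho*Y)(t)=\mathbf 1\{\zeta_0\le t\}+\sum_{i\ge1:\ b_i\le t}\big(\mathbf 1\{\zeta_i\le t-b_i\}-G(t-b_i)\big).
\]
The summands are martingale differences. So the sum has mean zero and variance at most $m\E Y(t)$, which is $O(e^{\alpha t})$ by the renewal theorem. Hence
\[
\E\int_0^\infty|e^{-zt}(Y-m\rho*Y)(t)|\,dt<\infty .
\]
By (\ref{V}), $e^{-zt}V_z[Y](t)$ converges to $W_z=\int_0^\infty e^{-zr}(Y-m\rho*Y)(r)\,dr$. The mean of this integral is $\int_0^\infty e^{-zr}G(r)\,dr=\hat\rho(z)/z$.
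\end{proof}

\subsection{Proof of Theorem \ref{pair}(a)}

We work on the event of Lemma \ref{couple}. There $\ell^n(t_n)\sim Wn^{-3/4}$, which tends to zero and is much larger than $\delta_n$. In particular $t_n<\tau_n$. Put $x_n=e^{\alpha(t_n-\sigma_n)}$ and fix $\theta\in(0,\theta_*)$. By (\ref{stab2}),
\[
\ell^n(t_n)=\ell^*(t_n-\sigma_n)+O\big(\delta_n+\delta_n^\theta x_n^{1-\theta}\big),\qquad \ell^*(t_n-\sigma_n)\asymp x_n .
\]
Thus $\ell^n(t_n)\le C(\delta_n+x_n)$, which forces $x_n/\delta_n\to\infty$. The error term is then $o(x_n)$, and so $x_n\to0$. Now (\ref{star2}) gives $x_n\sim\ell^n(t_n)\sim Wn^{-3/4}$, that is,
\begin{equation}\label{shift}
e^{-\alpha\sigma_n}\sim W/n .
\end{equation}
This is the first claim. The second follows from Corollary \ref{lln}, applied conditionally on the initial areas, because $\mu^*$ is uniformly continuous on $\R$ by (\ref{star1}) and $N^*(\infty)=0$. \qed

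\subsection{Proof of Theorem \ref{pair}(b)}

We take $T=\tau^*$ and stay on the event of Lemma \ref{couple}. Let $\sigma\in\R$ and put
\[
\varepsilon=\sup_{0\le t\le\tau_n}\|\mu^n(t)-\mu^*(t-\sigma)\| .
\]
We bound $\varepsilon$ from below, uniformly in $\sigma$. We may assume that $\varepsilon$ is less than a small constant. Then $\ell^*(\tau_n-\sigma)$ is close to $1/2$, and so $|\sigma-\sigma_n|\le1$.

\emph{The case $p_*=2$.} Here the initial sampling error suffices. At time $0$ we have $\ell^*(-\sigma)\le\varepsilon$, so $\|\mu^*(-\sigma)-h\|\le C\varepsilon$ by (\ref{star1}). Hence $\|\mu^n(0)-h\|\le C\varepsilon$. The central limit theorem for the number of areas below a median of $\rho$ now gives (\ref{lower}).

\emph{The case $p_*>2$.} Let $z\ne\alpha$ be a root with $\operatorname{Re}z=\alpha_2=(1-\theta_*)\alpha>\alpha/2$. We show that the mode $e^{zt}$ is present at time $t_n$ and cannot be cancelled later. Write
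\[
x(t)=e^{\alpha(t-\sigma)},\qquad D(t)=\ell^n(t)-\ell^*(t-\sigma).
\]
Note that $|e^{-z(t-\sigma)}|=x(t)^{\theta_*-1}$. By (\ref{shift}), $x(t_n)\asymp Wn^{-3/4}$ with probability tending to one.

The losses of the two paths differ in total by at most $\varepsilon$ at all times up to $\tau_n$. This includes negative times, because $\ell^*(-\sigma)\le\varepsilon$. Also $\ell^n\le C(\delta_n+x)$ by (\ref{stab2}), and $\delta_n\le x$ on $[t_n,\tau_n]$. Applying (\ref{comp2}) to the path $\mu^n(\sigma+\cdot)$ gives
\[
|D-m\rho*D|\le C\big(\varepsilon x+\sqrt{\delta_nx}\big)\qquad\hbox{on }[t_n,\tau_n].
\]
Integrate (\ref{V}) for $V_z[D]$ over this interval. Since $x(\tau_n)\asymp1$, $|V_z[D](\tau_n)|\le C\varepsilon$ and $0<\theta_*<1/2$,
\begin{align}
x(t_n)^{\theta_*-1}|V_z[D](t_n)|&\le C\varepsilon+C\int_{t_n}^{\tau_n}\big(\varepsilon x^{\theta_*}+\sqrt{\delta_n}\,x^{\theta_*-1/2}\big)\,dt\nonumber\\
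&\le C\varepsilon+C\sqrt{\delta_n}\,x(t_n)^{\theta_*-1/2}=C\varepsilon+o(n^{-\theta_*}).\label{low1}
\end{align}
In the last step we used that $\sqrt{\delta_n}\,x(t_n)^{\theta_*-1/2}$ has order $n^{-\theta_*}\,n^{-(1/2-\theta_*)/4}\log n$.

We now evaluate the two parts of $V_z[D](t_n)$ separately. By (\ref{V}), $\hat\kappa_z(\alpha)=0$, so $V_z$ annihilates $e^{\alpha t}$. It follows from (\ref{star2}) that
\begin{equation}\label{low2}
x(t_n)^{\theta_*-1}|V_z[\ell^*](t_n-\sigma)|\le Cx(t_n)^{\theta_*+1/2}=o(n^{-\theta_*}).
\end{equation}
On the other hand, Lemmas \ref{couple} and \ref{Wz} and (\ref{shift}) give
\begin{equation}\label{low3}
x(t_n)^{\theta_*-1}|V_z[\ell^n](t_n)|=\frac{e^{\alpha_2\sigma}}n\big|e^{-zt_n}V_z[Y](t_n)\big|\ge c\,n^{-\theta_*}W^{\theta_*-1}\big(|W_z|-o(1)\big).
\end{equation}
Combining (\ref{low1})--(\ref{low3}), we find
\[
n^{\theta_*}\varepsilon\ge cW^{\theta_*-1}|W_z|-o(1),
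\]
with an error term which does not depend on $\sigma$. Since $\PP(W_z\ne0)>0$, this proves (\ref{lower}).

Finally, let $p<p_*$ and $\varepsilon=cn^{-1/p_*}$. Then $n\varepsilon^p\to\infty$, so the initial state is $\varepsilon^p$-ordered with probability tending to one. If (\ref{conc}) held for this $p$ with any choice of shift, the probability in (\ref{lower}) would tend to zero. \qed

\section{Proof of Theorem \ref{exist}}\label{sec:exist}

We work with vectors $f=(f_s)$ of bounded, integrable Borel functions on $[0,\infty)$, extended by zero to $x<0$. The norm is $|f|=\sum_s(\sup|f_s|+\int|f_s|)$. Transport does not increase this norm, and $Q_l$ is locally Lipschitz for it wherever the $Z_{lj}$ are positive. In terms of densities, (\ref{kin}) becomes
\begin{gather}
f_s(x,t)=f_s(x-v_s(t-u),u)+\sum_l\int_u^tQ_l(f(r))_s\big(x-v_s(t-r)\big)\,\lambda_l(r)\,dr,\label{dens}\\
\lambda_l(t)=|v_l|f_l(0,t).\label{flux}
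\end{gather}
Indeed, by Fubini's theorem $\int_u^t\lambda_l$ is the mass of label $l$ carried to the origin, so (\ref{kin}) holds with $dL_l=\lambda_l\,dt$. Mutations conserve the total mass, and (\ref{euler}) is conserved because $\sum_jd_{lj}=v_l$.

Suppose that $\lambda_l\ge0$ and $Z_{lj}>0$ are regarded as given functions of time. Then (\ref{dens}) is the linear forward equation of one tagged grain, which drifts with velocity $v_s$, changes its label by $d_{lj}$ at rate $\lambda_lw_{lj}(s)/Z_{lj}$, and is killed at the origin. Moving the loss terms into an integrating factor and iterating shows that its solutions are pointwise nonnegative.

\emph{Part (a).} Picard iteration, as in \cite{KMP}, gives a local solution of (\ref{dens}) with $\lambda_l=|v_l|f_l(0,t)_+$. This solution is nonnegative, so it satisfies (\ref{flux}). By (\ref{Z}) and Gronwall's inequality with respect to $d\ell/N$, we have $\sup f(t)\le CN(t)^{-C}$, with $C$ depending here on the data. So the solution continues as long as $N$ stays away from zero.

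If the initial areas are unbounded, then $N(t)$ is at least the initial mass of $\{x>4t\}$, which is positive. If they are bounded by $X$, then the areas at time $t$ are bounded by $X+Mt$. The total area is conserved by (\ref{euler}), so $N(t)\ge c/(X+Mt)$. In both cases the solution is global.

Now take any solution which initially contains living non-hexagons, and suppose that $N(\infty)>0$. Let $N_+$ and $N_-$ be the living masses with $s>6$ and $s<6$. Then $N_+(0)>0$ by (\ref{euler}). Taking total masses in (\ref{kin}) gives $dN_+\ge-CN_+\,d\ell/N$, so $N_+$ is bounded below. By (\ref{euler}), so is $N_-\ge N_+/4$. But (\ref{kin}) also gives
\[
N_-(t)\le\sum_{l\le5}\mu_l\big(u,(t-u,\infty)\big)+C\big(\ell(\infty)-\ell(u)\big).
\]
Letting $t\to\infty$ and then $u\to\infty$ shows that $N_-(t)\to0$, a contradiction.

\emph{Part (b).} We first solve (\ref{dens})--(\ref{flux}) on $(-\infty,-R]$, with $u=-\infty$ and with the first term of (\ref{dens}) replaced by $h_s(x)$. The constant $A$ below will be chosen large, and then $R$ large in terms of $A$. For Borel functions $\lambda=(\lambda_2,\dots,\lambda_5)$ on $(-\infty,-R]$, put
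\[
[\lambda]=\max_l\ \sup_{t\le-R}A^{-l}e^{-3\alpha t/2}|\lambda_l(t)|,\qquad \mathcal B=\big\{\lambda\ge0:\ [\lambda-\alpha e^{\alpha t}e_5]\le1\big\}.
\]
For large $R$, every $\lambda\in\mathcal B$ has $\sum_l\lambda_l\le2\alpha e^{\alpha t}$. The right side of (\ref{dens}) is then a contraction on a small ball about $h$. Its fixed point $f^\lambda$ is nonnegative, and for $\lambda,\lambda'\in\mathcal B$,
\[
|f^\lambda(t)-h|\le Ce^{\alpha t},\qquad |f^\lambda(t)-f^{\lambda'}(t)|\le CA^5e^{3\alpha t/2}[\lambda-\lambda'] .
\]
Let $\Phi_l(\lambda)(t)=|v_l|f_l^\lambda(0,t)$. Replacing $Q_k(f^\lambda)$ by $Q_k(h)$ in (\ref{dens}) gives
\[
\Phi_l(\lambda)=\sum_ka_{lk}*\lambda_k+\mathcal R_l(\lambda),\qquad |\mathcal R_l(\lambda)|\le Ce^{2\alpha t},\qquad |\mathcal R_l(\lambda)-\mathcal R_l(\lambda')|\le CA^5e^{5\alpha t/2}[\lambda-\lambda'] .
\]
Define $\Psi_l=\Phi_l$ for $l\le4$, and
\[
\Psi_5(\lambda)=\alpha e^{\alpha t}+\sum_{i\ge0}(m\rho)^{*i}*\big(\Phi_5(\lambda)-m\rho*\lambda_5\big).
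\]
Since $m\hat\rho(3\alpha/2)<1$, the series is a bounded operator for the weight $e^{-3\alpha t/2}$. The kernel $a_{55}=m\rho$ has been cancelled, and every other nonzero $a_{lk}$ has $k<l$. So $[\Psi(\lambda)-\alpha e^{\alpha t}e_5]$ and the Lipschitz constant of $\Psi$ on $\mathcal B$ are both at most $C/A+CA^5e^{-\alpha R/2}$, which we make less than $1/2$. Moreover $\Psi_l\ge0$ for $l\le4$ because $f^\lambda\ge0$, and $\Psi_5>0$ because its first term dominates. Hence $\Psi$ has a fixed point $\lambda^*\in\mathcal B$. As $e^{\alpha t}=m\rho*e^{\alpha t}$, this fixed point satisfies $\lambda^*=\Phi(\lambda^*)$, which is (\ref{flux}).

Setting $L_l^*(t)=\int_{-\infty}^t\lambda_l^*$ gives a solution $\mu^*$ on $(-\infty,-R]$. It contains living pentagons, since these are created at a positive rate. By part (a), it extends to $\R$, with locally bounded densities and $N^*(t)\to0$. The bounds above give (\ref{star2}), the first estimate in (\ref{star1}), and $\lambda_l^*\le Ce^{\alpha t}$ for $t\le T$. The second estimate in (\ref{star1}) follows from the density bound and
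\[
\mu^*(t)-\mu^*(r)=(S_{t-r}-I)(\mu^*(r)-h)+O\big(\ell^*(t)-\ell^*(r)\big).
\]

It remains to bound the derivative of $\ell^*$ from below. The mutation rates of the tagged grain are integrable on $(-\infty,T]$. Counting only the grains which have not mutated gives $f_6^*(x,t)\ge c\rho(x)$ for $t\le T$. Counting only those which have mutated once, from hexagon to pentagon, then gives $\lambda_5^*\ge c\,\rho*\lambda_5^*$ on $(-\infty,T]$. The function $\rho*\lambda_5^*$ is continuous, and it is positive near $-\infty$. It has no first zero, because $\lambda_5^*$ would be positive at all earlier times. So $\lambda_5^*$ is bounded below on compact intervals, and the same is true of the derivative of $\ell^*$. \qed

\end{document}
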